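# On Truncation of Label-Symmetric Multicategory Losses: Exact Conditions for Fisher Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the loss is a common way to protect a classifier against outliers. Wu and Liu [WL07a] proved that the multicategory hinge loss of [LLW04] stays Fisher consistent when each of its terms is truncated. In this paper, we replace the hinge loss by an arbitrary label-symmetric loss with infimum zero. The loss is either truncated as a whole or, when it is a sum of nonnegative terms attached to the rival classes, term by term. No convexity or continuity is assumed. We determine exactly which truncation levels are Fisher consistent. For a consistent loss every level is, and a convex excess risk bound either carries over unchanged or is replaced by an optimal linear one. We also prove converses for three or more classes. Among nonzero continuous nondecreasing maps vanishing at zero, only the rescaled truncations, including the identity, always preserve consistency term by term. Exactly the concave maps always preserve it when applied to the whole loss.

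*Key words and phrases.* Classification, excess risk, Fisher consistency, robustness, truncation.

## 1. Introduction

Many classifiers, including the Support Vector Machine (SVM), minimize a penalized surrogate loss. A basic requirement on the surrogate is Fisher consistency: minimizing its expectation should produce the Bayes rule. With more than two classes, several natural losses fail this requirement [Zha04, TB07, Liu07]. The usual convex losses are also unbounded, so a few mislabeled points can dominate the fit. Truncation removes the second difficulty, and one would like to know what it does to the first.

For the hinge loss of [LLW04], Wu and Liu [WL07a, Theorem 2.1] showed that
$$\sum_{j\ne y}\min\{[1+f_j]_+,\,1+s\},\qquad \sum_{j=1}^k f_j=0, \tag{1.1}$$
is Fisher consistent for every $s\ge0$. Other work treats further specific families. Consistent truncation ranges were found for losses of the smallest margin in [WL07b] and for other hinge losses in [Liu07, ZPFL18]. Excess risk bounds are known for convex losses of the type in [LLW04], see [PS16, DKR18], and for (1.1) with $s=0$, see [AMMZ22]. Sufficient conditions for nonconvex losses were given in [Wan20] for binary concave–convex compositions. They were given in [WS23] for multicategory Gamma-Phi losses with a smooth unbounded outer function, a condition that excludes truncation.

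In this paper, we treat all label-symmetric losses with infimum zero, under termwise truncation as in (1.1) and under truncation of the whole loss. Theorem 2.2 gives a necessary and sufficient condition on the truncation level, whether or not the original loss is consistent. It also says exactly when a convex excess risk bound survives, with no factor depending on the number of classes. The theorem of [WL07a] is a special case. For $k\ge3$ classes, Theorem 3.1 identifies all continuous nondecreasing maps vanishing at zero that can take the place of truncation. To our knowledge, these results are new.

Some of our tools are standard. Exchanging two labels is used in [Zha04, WL07b, WS23], and passing to a subset of the classes is used in [WS23]. Replacing a concave map by its tangent underlies the reweighting algorithms in [Wan20].

Section 2 introduces the losses and proves the main theorem. Section 3 contains the converses. Section 4 works out three examples, and Section 5 discusses the scope of the results.

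## 2. Multicategory Losses and Their Truncated Variants

**2.1. Multicategory Losses.** Let $(X,Y)$ have labels in $\{1,\dots,k\}$, $k\ge2$. A *decision* is a pair $u=(z,a)$, where $z\in[0,\infty)^k$ lists the *terms* of the loss and $a$ is the predicted label. A loss is specified by a nonempty set $\mathcal U$ of decisions and one of two forms:
$$L(u,y)=\sum_{j\ne y}z_j\quad\text{(rival form)},\qquad\qquad L(u,y)=z_y\quad\text{(own form)}.$$
Throughout the paper, every loss is assumed to satisfy the following.

* **(A1)** $\mathcal U$ is closed under relabeling, that is, under applying one permutation to the coordinates of $z$ and to $a$.
* **(A2)** $\inf_{u\in\mathcal U}L(u,y)=0$ for each $y$.

For a loss defined on score vectors $f$, we take all pairs $(z(f),a)$ with $a\in\operatorname{argmax}_jf_j$, so ties may be broken arbitrarily. The loss of [LLW04] has rival form, with $z_j=[1+f_j]_+$ and $\sum_jf_j=0$. Every real-valued label-symmetric loss that is bounded below has own form once its infimum is subtracted.

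For $w\in[0,\infty)^k$, write $|w|=\sum_jw_j$ and $w_{\max}=\max_jw_j$, and set
$$W(u,w)=\sum_yw_yL(u,y),\qquad W^*(w)=\inf_{u}W(u,w),\qquad \mathcal E(u,w)=w_{\max}-w_a.$$
The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. The letter $p$ always denotes a probability vector, and $q_j=1-p_j$. In the rival form, $W(u,p)=\sum_jq_jz_j$.

We call $p$ *bad* for $L$ if there are decisions $u_n$ with $\mathcal E(u_n,p)>0$ and $W(u_n,p)\to W^*(p)$. The loss is *Fisher consistent* if no $p$ is bad. This is the version of the notion in [Zha04, TB07], also called classification calibration. It implies that every exact minimizer predicts a most probable class.

Following [BJM06, Zha04], a *comparison function* for $L$ is a convex $\psi:[0,1]\to[0,\infty)$, vanishing exactly at $0$, such that
$$W(u,p)-W^*(p)\ge\psi(\mathcal E(u,p))\quad\text{for all }u,p. \tag{2.1}$$
Near-minimizers can be chosen measurably from a countable dense subset of $\mathcal U$. Hence Jensen's inequality turns (2.1) into
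$$\psi\big(P(a(X)\ne Y)-R^*\big)\le EL(u(X),Y)-\inf_{v}EL(v(X),Y)$$
for every distribution and every measurable rule, where $R^*$ is the Bayes error. Both $\psi(\varepsilon)$ and $\psi(\varepsilon)/\varepsilon$ are nondecreasing. By homogeneity,
$$W(u,w)-W^*(w)\ge|w|\,\psi\big(\mathcal E(u,w)/|w|\big),\qquad w\ne0. \tag{2.2}$$

The next fact is standard [Zha04, TB07]. We include a proof for our setting.

LEMMA 2.1. *A loss is Fisher consistent if and only if it has a comparison function.*

PROOF. Sufficiency is immediate. For a consistent loss, let $\delta(\varepsilon)$ be the infimum of $W(u,p)-W^*(p)$ subject to $\mathcal E(u,p)\ge\varepsilon$. This function is finite and nondecreasing on $[0,1]$.

Suppose $\delta(\varepsilon)=0$ for some $\varepsilon>0$. Take a minimizing sequence $(u_n,p^n)$ with a fixed label and $p^n\to p$. Coordinatewise $p\le(1+o(1))p^n$, and $W^*$ is upper semicontinuous. Thus $\limsup W(u_n,p)\le W^*(p)$ and $p$ is bad, a contradiction. So $\psi(\varepsilon)=\int_0^\varepsilon\delta(t)\,dt\le\delta(\varepsilon)$ is a comparison function. □

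Finally, let
$$\kappa=\inf\{L(u,y):u=(z,a)\in\mathcal U,\ y\ne a\}$$
be the least loss charged for an error. Applying (2.1) to point masses gives $\kappa\ge\psi(1)$ for every comparison function $\psi$.

**2.2. Truncated Losses.** For $M>0$, let $L_M$ be the loss obtained by replacing each term $z_j$ with $\min(z_j,M)$, and define $W_M$ and $W_M^*$ accordingly. Put $\tau(p)=0$ if $p_{\max}=1$. Otherwise put
$$\tau(p)=\frac{W^*(p)}{1-p_{\max}}\ \ \text{(rival form)},\qquad 
\tau(p)=\max_{S:\,|p_S|<1}\frac{W^*(p)-W^*(p_S)}{1-|p_S|}\ \ \text{(own form)}. \tag{2.3}$$
These quantities involve only the untruncated loss.

THEOREM 2.2. *Let $L$ have either form and satisfy (A1) and (A2), and let $M>0$.*

*(a) $L_M$ is Fisher consistent if and only if $M<\tau(p)$ for every $p$ that is bad for $L$. In particular, if $L$ is Fisher consistent, then so is $L_M$ for every $M>0$.*

*(b) A comparison function $\psi$ for $L$ is a comparison function for $L_M$ if and only if $M\ge\psi(1)$.*

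*(c) If $M\le\kappa$, then $\varepsilon\mapsto M\varepsilon$ is the largest comparison function for $L_M$, whether or not $L$ is Fisher consistent.*

Since $\kappa\ge\psi(1)$, parts (b) and (c) together cover every level for a consistent loss.

PROOF. We first compute $W_M^*$, then compare excess risks before and after truncation, and finally deduce the three claims.

*Step 1: the minimal risk.* In both forms, for all labels $y$ and $i$,
$$\min(M,\kappa)\,I(y\ne a)\le L_M(u,y)\le M\,I(y\ne i)+L(u,i). \tag{2.4}$$
Take $i$ with $p_i=p_{\max}$ and use (A2). Together with $L_M\le L$, this gives
$$W_M^*(p)\le\min\{W^*(p),\,M(1-p_{\max})\}. \tag{2.5}$$

In the rival form, (2.5) is an equality. Indeed, either no term exceeds $M$ and $W_M(u,p)=W(u,p)$, or some $z_i>M$ and $W_M(u,p)\ge Mq_i$.

In the own form, $W_M(u,p)=\min_S\{W(u,p_S)+M(1-|p_S|)\}$, so
$$W_M^*(p)=\min_S\{W^*(p_S)+M(1-|p_S|)\}.$$
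Hence in both forms
$$W_M^*(p)<W^*(p)\iff M<\tau(p). \tag{2.6}$$

*Step 2: a reduction to the original loss.* Fix $u=(z,a)$ and $p$ with $\varepsilon=\mathcal E(u,p)>0$, and let $D=W_M(u,p)-W_M^*(p)$. We claim that one of the following holds.

* **(I)** $D\ge\min(M,\kappa)\,\varepsilon$.
* **(II)** $D\ge W(u,w)-W_M^*(w)$ and $\mathcal E(u,w)\ge\varepsilon$, for some $w$ obtained from $p$ by permuting coordinates and setting some of them, possibly none, to zero.

Consider the rival form. If no term exceeds $M$, then (II) holds with $w=p$. If $z_i>M$, then $L_M(u,y)\ge M$ for all $y\ne i$. Using (2.4) for $y=i$, and then (2.5),
$$D\ge M(p_{\max}-p_i)+p_i\min(M,\kappa)\,I(i\ne a).$$
The right side is $M\varepsilon$ if $i=a$, and is at least $\min(M,\kappa)p_{\max}$ otherwise. So (I) holds.

Consider the own form, and let $b$ minimize $z_j$ over $j\ne a$. If $z_b>M$, then $W_M(u,p)\ge Mq_a$, and (I) follows from (2.5).

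Suppose $z_b\le M$. Choose $i$ with $p_i=p_{\max}$, so that $i\ne a$, and let $p'$ be $p$ with coordinates $i$ and $b$ exchanged. Since $z_b\le z_i$, we have $W_M(u,p')\le W_M(u,p)$. By (A1), $W_M^*(p')=W_M^*(p)$. Put $S=\{j:z_j\le M\}$ and $w=p'_S$. Then $w_b=p_{\max}$ and $w_a\le p_a$, so $\mathcal E(u,w)\ge\varepsilon$. Moreover,
$$W_M(u,p')=W(u,w)+M(1-|w|),\qquad W_M^*(p')\le W_M^*(w)+M(1-|w|),$$
where the inequality uses $L_M\le M$. Subtracting gives (II).

*Step 3: part (a).* Let $p$ be bad for $L$ with $M\ge\tau(p)$. By (2.5) and (2.6), $W_M^*(p)=W^*(p)$. As $W_M\le W$, the sequence showing that $p$ is bad for $L$ also shows that it is bad for $L_M$.

Conversely, suppose $M<\tau(p)$ for every $p$ that is bad for $L$. Then point masses are not bad, so $\kappa>0$. Assume that some $p$ is bad for $L_M$, and choose the corresponding sequence $u_n$ with a fixed label. For large $n$, (I) fails. Only finitely many vectors $w$ can occur in (II), so one of them serves along a subsequence. Along it,
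$$W^*(w)\le\liminf W(u_n,w)\le\limsup W(u_n,w)\le W_M^*(w)\le W^*(w).$$
Thus $\bar p=w/|w|$ is bad for $L$, and $W_M^*(\bar p)=W^*(\bar p)$. By (2.6), $M\ge\tau(\bar p)$, a contradiction.

*Step 4: parts (b) and (c).* Let $M\ge\psi(1)$. In case (I), $D\ge\psi(1)\varepsilon\ge\psi(\varepsilon)$. In case (II), we use $W_M^*\le W^*$, (2.2) and $|w|\le1$ to get
$$D\ge|w|\,\psi(\mathcal E(u,w)/|w|)\ge\psi(\mathcal E(u,w))\ge\psi(\varepsilon).$$
So $\psi$ is a comparison function for $L_M$. If $M\le\kappa$, then (2.4) and (2.5) give $D\ge M\varepsilon$ directly.

It remains to prove optimality. In both (b) and (c) we have $\kappa>0$, so decisions with $L(u_n,1)\to0$ eventually predict label $1$. By (2.4), $L_M(u_n,2)\le M+o(1)$. Taking $p$ to be the point mass at $2$, we see that every comparison function $\varphi$ for $L_M$ has $\varphi(1)\le M$. By convexity, $\varphi(\varepsilon)\le M\varepsilon$. This completes (b) and (c). □

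For the hinge loss of [LLW04], the sum-to-zero constraint gives $\sum_jz_j\ge k$ and $z_a\ge1$. This yields the known inequality
$$W(u,p)=(1-p_{\max})\sum_jz_j+\sum_j(p_{\max}-p_j)z_j\ge k(1-p_{\max})+\mathcal E(u,p). \tag{2.7}$$
The value $k(1-p_{\max})$ is attained, so $\psi(\varepsilon)=\varepsilon$ is a comparison function. By Theorem 2.2, the loss (1.1) has the comparison function $\min(1,1+s)\,\varepsilon$ for every $s>-1$. This contains Theorem 2.1 of [WL07a].

## 3. Maps That Preserve Fisher Consistency

Large losses can also be damped smoothly, for example by $\log(1+t)$ or $1-\exp(-t)$. Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\gamma(0)=0$ and $\Lambda=\sup\gamma\in(0,\infty]$. Define $L_\gamma$, $W_\gamma$ and $W^*_\gamma$ by replacing each $z_j$ with $\gamma(z_j)$.

We say that $\gamma$ *preserves consistency* in a class of losses if $L_\gamma$ is Fisher consistent for every Fisher consistent $L$ in the class. A loss of rival form is *ordered* if $z_a=\max_jz_j$ for every decision. This holds whenever $z_j=\phi(f_j)$ with $\phi$ nondecreasing.

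THEOREM 3.1. *Let $k\ge3$ and let $\gamma$ be as above. Among losses satisfying (A1) and (A2), the map $\gamma$ preserves consistency*

*(a) for the rival form if and only if $\gamma(t)=c\min(t,M)$ for some $c>0$ and $0<M\le\infty$;*

*(b) for the ordered rival form if and only if, for some $c>0$, we have $\gamma(t)\le ct$ for all $t$, with equality whenever $\gamma(t)<\Lambda/2$;*

*(c) for the own form if and only if $\gamma$ is concave.*

*Moreover, if $L$ has own form with comparison function $\psi$ and $\gamma$ is concave, then a positive multiple of $\psi$ is a comparison function for $L_\gamma$.*

PROOF. The three necessity claims come from one construction, which we give first.

*Step 1: a test inequality.* The values of $L$ and $W_\gamma$ depend on a decision only through its terms, so we may evaluate them at vectors. Let $G\subset[0,\infty)^k$ be finite and permutation invariant, with $\min_{g\in G}L(g,y)=0$. Suppose that each $g\in G$ has a unique largest coordinate (rival form) or a unique smallest coordinate (own form). Let $z\ge0$ satisfy $L(z,y)\ge L(\bar g,y)$ for all $y$, for some $\bar g$ in the convex hull of $G$.

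If $\gamma$ preserves consistency for the form in question, we claim that
$$W_\gamma(z,p)\ge\min_{g\in G}W_\gamma(g,p)\quad\text{for all }p. \tag{3.1}$$
For the ordered rival form we claim the same, provided $z_1=z_2=\max_jz_j$.

Suppose (3.1) fails. By continuity, it still fails after we add a small positive number to every coordinate of $z$ and perturb $p$ to have a unique largest coordinate. Let $\mathcal U$ consist of the vectors of $G$, each labeled by its distinguished coordinate, and all relabelings of $(z,1)$ and $(z,2)$. This set satisfies (A1) and (A2), and it is ordered under the extra proviso.

Under $L$, at any probability vector, each permutation of $z$ is strictly worse than some member of $G$. A member of $G$ whose label is not most probable is strictly improved by exchanging that label with a most probable one. Since $\mathcal U$ is finite, $L$ is consistent. Under $L_\gamma$, the minimum at $p$ is attained by a permutation of $z$. That vector occurs with two different labels, at least one of which is not most probable. So $L_\gamma$ is inconsistent, and (3.1) follows.

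*Step 2: necessity in (b).* In this step and the next, vectors are padded with zeros, and we list $G$ up to permutation. Taking $G=\{(2t)\}$, $z=(t,t)$ and $p$ uniform gives
$$\gamma(2t)\le2\gamma(t). \tag{3.2}$$
Next let $t>t'>h>0$ and $N>0$, and take
$$G=\{(t,t',h),(N)\},\quad \bar g=(t,t',h),\quad z=(t+h,t+h),\quad p=(\tfrac12,\tfrac12).$$
Any $k-1$ coordinates of $z-\bar g$ have a nonnegative sum, so (3.1) applies:
$$\gamma(t+h)\ge\min\{\tfrac12\gamma(t)+\tfrac12\gamma(t')+\gamma(h),\ \tfrac12\gamma(N)\}.$$
Let $t'\uparrow t$ and $N\to\infty$. By symmetry and continuity, for all $t,h\ge0$,
$$\gamma(t+h)\ge\min\{\gamma(t)+\gamma(h),\ \Lambda/2\}. \tag{3.3}$$

Fix $t$ with $\gamma(t)<\Lambda/2$. By (3.3), $\gamma$ is superadditive on $[0,t]$. By (3.2), $\gamma(2^{-n}t)\ge2^{-n}\gamma(t)$. Hence $\gamma(rt)\ge r\gamma(t)$ for every dyadic $r\in[0,1]$. Since $\gamma(rt)+\gamma((1-r)t)\le\gamma(t)$, equality holds. So $\gamma(t)=ct$ on the interval $\{\gamma<\Lambda/2\}$. Iterating (3.2) gives $\gamma(t)\le ct$ everywhere, and therefore $c>0$.

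*Step 3: part (a).* Sufficiency follows from Theorem 2.2. For necessity, Step 2 applies. We may rescale so that $c=1$, and assume $\Lambda<\infty$, since otherwise $\gamma(t)=t$. For $0<h<\min(t,\Lambda/4)$, take
$$G=\{(t,h,h),(N)\},\quad\bar g=(t,h,h),\quad z=(t+h,2h),\quad p=(\tfrac12,\tfrac12).$$
Here $z-\bar g=(h,h,-h)$, $\gamma(h)=h$ and $\gamma(2h)=2h$. Letting $N\to\infty$ in (3.1) gives
$$\gamma(t+h)\ge\min\{\gamma(t)+h,\ \Lambda-2h\}. \tag{3.4}$$
Suppose $t_0>0$ and $\gamma(t_0)<\Lambda$. Take $h=t_0/n$, with $n\ge3$ so large that $h<\Lambda/4$ and $\gamma(t_0)<\Lambda-2h$. Applying (3.4) at $t=2h,\dots,(n-1)h$ gives $\gamma(t_0)\ge t_0$. Together with $\gamma(t)\le t$, this shows $\gamma(t)=\min(t,\Lambda)$.

*Step 4: sufficiency in (b).* Again take $c=1$ and $\Lambda<\infty$. Let $p$ be bad for $L_\gamma$, with sequence $u_n=(z^n,a)$, and let $p_i=p_{\max}>p_a$. Since $\gamma(t)\le\min(t,\Lambda)$, (2.5) gives
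$$W_\gamma^*(p)\le\min\{W^*(p),\Lambda q_i\}.$$
Exchanging labels $i$ and $a$ lowers $W_\gamma(u_n,p)$ by $(p_i-p_a)(\gamma(z^n_a)-\gamma(z^n_i))\ge0$, so this quantity tends to zero. As $W_\gamma(u_n,p)\ge q_i\gamma(z_i^n)+q_a\gamma(z_a^n)$, we get
$$\limsup\gamma(z_a^n)\le\frac{\Lambda q_i}{q_i+q_a}<\frac\Lambda2 .$$
The term $z_a^n$ is the largest, so $\gamma$ fixes every term of $u_n$ for large $n$. Hence $W(u_n,p)\to W_\gamma^*(p)\le W^*(p)$, and $p$ is bad for $L$.

*Step 5: necessity in (c).* For $0<h<t$, let $G$ consist of the permutations of $(0,t-h,t+h,t,\dots,t)$. Take $z=\bar g=(0,t,\dots,t)$ and $p$ uniform. Then (3.1) reads $2\gamma(t)\ge\gamma(t-h)+\gamma(t+h)$. Since $\gamma$ is continuous, it is concave.

*Step 6: sufficiency in (c).* By Lemma 2.1, it is enough to prove the last assertion of the theorem. Fix $u=(z,a)$ and $p$ with $\varepsilon=\mathcal E(u,p)>0$. Put
$$D=W_\gamma(u,p)-W^*_\gamma(p),\qquad\theta=\psi(\varepsilon)/\varepsilon\le\psi(1),\qquad m=\min_jz_j.$$
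We first show that
$$D\ge\varepsilon\,[\gamma(m+\theta)-\gamma(m)]. \tag{3.5}$$

Let $b$ minimize $z_j$ over $j\ne a$, and note that $z_b\ge\kappa\ge\psi(1)$. As in the proof of Theorem 2.2, an exchange of two coordinates of $p$ that does not increase $D$ lets us assume $p_b=p_{\max}=p_a+\varepsilon$.

Write $\gamma'$ for the right derivative. When $m>0$ and $r$ is a probability vector, put $w_j=r_j\gamma'(z_j)$, so that $|w|\le\gamma'(m)$. Since $\gamma$ lies below its tangents at the points $z_j$,
$$W_\gamma(u,r)-W_\gamma^*(r)\ge W(u,w)-W^*(w). \tag{3.6}$$
By (2.2), every decision $v$ with $\mathcal E(v,w)\ge\varepsilon\gamma'(m)$ satisfies
$$W(v,w)-W^*(w)\ge\theta\,\mathcal E(v,w). \tag{3.7}$$
This is also true when $w=0$. We distinguish two cases.

* $z_b\le z_a$. Here $m=z_b>0$. With $r=p$ we have $w_b-w_a\ge\varepsilon\gamma'(m)$. By (3.6) and (3.7), $D\ge\varepsilon\theta\gamma'(m)$, which implies (3.5).

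* $d=z_b-z_a>0$. Here $m=z_a$. Let $r$ be $p$ with coordinates $a$ and $b$ exchanged. Then
$$D=\varepsilon[\gamma(m+d)-\gamma(m)]+W_\gamma(u,r)-W_\gamma^*(r).$$
If $d\ge\theta$, then (3.5) follows. If $d<\theta$, then $m=z_b-d>0$. The coordinate $w_a$ is the largest, and $w_a-w_b\ge\varepsilon\gamma'(m)$. Let $v$ be $u$ with labels $a$ and $b$ exchanged. It predicts $b$, and $W(v,w)=W(u,w)+(w_a-w_b)d$. So (3.7) gives
$$W(u,w)-W^*(w)\ge(w_a-w_b)(\theta-d)\ge\varepsilon[\gamma(m+\theta)-\gamma(m+d)].$$
With (3.6), this proves (3.5).

Now let $B=\sup_pW_\gamma^*(p)$, which is finite. If $\Lambda<\infty$, then (A2) gives $B\le(1-1/k)\Lambda$. In all cases we can therefore choose $m_0$ with $B<\gamma(m_0)<\Lambda$. By concavity,
$$C=\frac{\min\{\gamma(m_0)-B,\ \gamma(m_0+\psi(1))-\gamma(m_0)\}}{\psi(1)}>0.$$
If $m>m_0$, then $D\ge\gamma(m_0)-B\ge C\psi(\varepsilon)$. If $m\le m_0$, then (3.5) and concavity give $D\ge C\varepsilon\theta=C\psi(\varepsilon)$. Thus $C\psi$ is a comparison function for $L_\gamma$. □

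Our two forms are the end points of a larger family. Index the terms by the $r$-element sets $A$ of labels, and put $L(u,y)=\sum_{A\ni y}z_A$. Then $r=1$ is the own form and $r=k-1$ is the rival form. No other value of $r$ has the preservation property of Theorem 2.2.

PROPOSITION 3.2. *For $2\le r\le k-2$, some Fisher consistent loss of this kind satisfies (A1) and (A2) but becomes inconsistent when its terms are truncated at $1$.*

PROOF. For each $i$, include the decision with label $i$ and $z_A=I(i\notin A)$. Its loss is $nI(y\ne i)$, where $n=\binom{k-2}{r-1}\ge2$. Next cover the labels by $\lceil k/r\rceil$ sets of size $r$. Put $z_A=n+1$ on these sets and $z_A=0$ on all others. Include this vector and its permutations with every label. These added decisions always lose more than $n$, so the loss is consistent.

After truncation, at the uniform distribution, the added decisions have risk $r\lceil k/r\rceil/k\le(2k-3)/k$. The other decisions have risk $n(k-1)/k\ge(2k-2)/k$. So an added vector is optimal at every nearby nonuniform $p$, and it occurs with every label. □

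## 4. Examples

**4.1. An Inconsistent Loss of Rival Form.** Let $k=3$, $\sum_jf_j=0$ and $z_j=\chi(f_j)$, where
$$\chi(t)=[1+t]_++[t-\tfrac12]_+.$$
This loss is known to be inconsistent [PS16, Proposition 3.7]. We show that *its termwise truncation is consistent exactly when $M\le3$.*

Since $\chi$ dominates the hinge function, (2.7) shows that every bad $p$ has $W^*(p)>3(1-p_{\max})$. Hence $p_{\max}<1$ and $\tau(p)>3$.

Conversely, take $p_1>p_2>p_3$ close to uniform. Then $q_3/q_j\in[1,2]=\partial\chi(\frac12)$ for $j=1,2$, and $1\in\partial\chi(-1)$. So $f=(\frac12,\frac12,-1)$ is a minimizer, and it may predict label $2$. Thus $p$ is bad, and $\tau(p)=\frac32(q_1+q_2)/q_1$ tends to $3$ as $p$ tends to the uniform vector. Theorem 2.2(a) gives the claim.

**4.2. Failure of Smooth Damping.** In the same setting, replace $\chi$ by the convex function $\phi=\exp(\chi)-1$. We check that the resulting loss is consistent.

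Point masses are not bad, because $\kappa\ge\phi(0)>0$. At any other $p$, the risk is continuous and coercive on the sum-to-zero plane. So a bad $p$ would have, after relabeling, $p_1>p_2$ and a minimizer with $f_2=\max_jf_j\ge0$. Exchanging the two labels shows that $f_1=f_2$.

Optimality requires subgradients $g_j\in\partial\phi(f_j)$ with $q_1g_1=q_2g_2=q_3g_3$. As $q_1<q_2$ and $g_2>0$, the function $\phi$ cannot be differentiable at $f_2$. Hence $f=(\frac12,\frac12,-1)$. But then $q_2g_2\ge\frac12\exp(\frac32)>1\ge q_3g_3$, a contradiction.

By Theorem 2.2, every termwise truncation of this loss is consistent. Applying $\log(1+t)$ to its terms, however, returns the inconsistent loss of Section 4.1. So the failure described in Theorem 3.1(b) already occurs for a convex loss of the type in [LLW04].

**4.3. The Weston–Watkins Hinge Loss.** Let $k\ge3$, and consider the loss of [WW99] in own form, with $z_y=\sum_{j\ne y}[1+f_j-f_y]_+$. We show that *$\min(L,M)$ is consistent exactly when $M\le4$.*

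Order $p$ decreasingly, and let $m$ be the number of its positive coordinates. Then $W=\sum_{i<j}\pi_{ij}$, where
$$\pi_{ij}=p_i[1+f_j-f_i]_++p_j[1+f_i-f_j]_+\ge2p_j.$$
If the predicted label $a$ has $p_a<p_1$, then $\pi_{1a}\ge2p_a+(p_1-p_a)$. So every bad $p$ satisfies $W^*(p)>2p_2+4p_3$.

Sending the scores outside $S$ to $-\infty$ shows that $W^*(p_S)$ is the infimum of the sum of $\pi_{ij}$ over pairs in $S$. In particular, $W^*(p_{\{i,j\}})=2p_j$ for $i<j$. Hence a bad $p$ has $m\ge3$. If $m=3$, the set $S=\{1,2\}$ in (2.3) gives $\tau(p)>4$. If $m\ge4$, the set $S=\{1,\dots,m-1\}$ gives $\tau(p)\ge2(m-1)>4$. So every $M\le4$ is consistent.

For $M>4$, take $0<\eta\le\min(1,M-4)$ and $w=(2+\eta,2,1,0,\dots,0)$. Set
$$x_{12}=2+\eta,\quad x_{13}=1-\eta,\quad x_{21}=2,\quad x_{23}=1+\eta,\quad x_{31}=x_{32}=1.$$
Then $0\le x_{ij}\le w_i$ and $\sum_jx_{ij}=\sum_jx_{ji}$, so
$$W(u,w)\ge\sum_{i,j} x_{ij}(1+f_j-f_i)=8+\eta.$$
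Equality holds at $f=(1,1,0,-1,\dots,-1)$, which may predict label $2$. Thus $p=w/|w|$ is bad. In (2.3), the set $\{1,2\}$ gives $4+\eta$. The other pairs in the support give at most $(6+\eta)/2$, and smaller sets give at most $(8+\eta)/3$. So $\tau(p)=4+\eta\le M$, and the truncated loss is inconsistent.

## 5. Discussion

The consistency theorem of [WL07a] does not depend on the shape of the hinge function. Under (A1) and (A2), truncation preserves Fisher consistency for every loss of rival or own form, and formula (2.3) tells exactly which levels repair an inconsistent loss. For three or more classes, the two forms differ in how else they can be made robust. Any concave damping of the kind in Section 3 is safe for the whole loss, while termwise damping is safe for all losses only if it is a rescaled truncation.

The necessity statements in Section 3 concern entire classes of losses, and a particular loss may tolerate more maps. All our results concern population risks with equal misclassification costs. The excess risk bounds apply to any measurable rule, including one computed by the d.c. algorithm, but they do not show that this algorithm attains a small surrogate risk.
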